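\documentclass[12pt]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Dependent Sampling and the Debiased Lasso: Sharp Conditions for Inference in Survey-Weighted Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when root-$n$ inference is possible in a sparse survey-weighted generalized linear model whose sampled units may be dependent. Jasiak, MacKenzie and Tuvaandorj (2025) justify the debiased Lasso for independent observations from a correctly specified model with $p$ regressors and $m_0$ nonzero coefficients, assuming both $p^2/n\to0$ and $m_0\log p\sqrt{p/n}\to0$. We replace independence by conditions on one weighted mean at a time, and we allow informative weights, misspecification and a dense inverse Hessian. If weighted means obey Bernstein-type bounds and $p$ is at most polynomial in $n$, Wald inference on smooth functions of the coefficients is valid when $\min\{p,\,m_0^2\log n\}/\sqrt n\to0$. If this ratio diverges, no estimator is uniformly root-$n$ consistent. For $m_0\log n=o(\sqrt n)$, the minimax rate for one coefficient is $n^{-1/2}+\min\{p/n,\,(m_0\sqrt{\log n}/n)^{2/3}\}$. Unknown dependence therefore lowers the critical sparsity from about $n^{1/2}$ to about $n^{1/4}$.
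\end{abstract}

\section{Introduction}

Business and household surveys record enough variables to support regressions with hundreds of controls and interactions. The units in these surveys are seldom independent. They are drawn without replacement or in clusters, and their selection probabilities may depend on the outcome. The analyst usually receives weights, a recipe for the standard error of a weighted mean, and little else about the design. In fixed dimension, this is enough for inference on regression coefficients (Binder, 1983). We ask in which dimensions it remains enough.

Our starting point is Proposition 3.1 of Jasiak, MacKenzie and Tuvaandorj (2025), hereafter JMT. It gives a normal limit for the debiased Lasso estimator of a smooth function of the coefficients in a survey-weighted generalized linear model (GLM). The observations must be independent, the weights nonrandom and the model correct. The rate conditions are
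\begin{equation}\label{jmt}
p^2/n\to0\qquad\text{and}\qquad m_0\log p\,\sqrt{p/n}\to0.
\end{equation}
We remove the three sampling and modeling requirements, and we replace \eqref{jmt} by
\begin{equation}\label{new}
p^2/n\to0\qquad\text{or}\qquad m_0^2\log(p\vee n)/\sqrt n\to0.
\end{equation}
Under the first alternative, the estimator of JMT is asymptotically linear for every design whose weighted means have mean squared error $O(1/n)$. Under the second, $p$ may far exceed $n$. There we use a penalized debiasing direction and Bernstein-type moment bounds, which we verify for common survey designs. The inverse Hessian need not be sparse in either case. We then prove that \eqref{new} is sharp for polynomial $p$ and find the minimax rate beyond it.

The debiased Lasso goes back to Zhang and Zhang (2014), van de Geer et al.\ (2014) and Javanmard and Montanari (2014). One branch of the literature estimates the inverse Hessian under sparsity or related restrictions. This approach extends to misspecified models (B\"uhlmann and van de Geer, 2015; Liang and Tan, 2025) and to time series (Adamek et al., 2023). Xia et al.\ (2023), whom JMT follow, avoid such restrictions by inverting the sample Hessian. They need the condition $p^2/n\to0$, familiar from Portnoy (1988). For independent data, Lin et al.\ (2024) show that the jackknife relaxes this condition to roughly $p^{3/2}/n\to0$.

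A second branch allows both $p>n$ and a dense inverse Hessian. Javanmard and Montanari (2014) for linear models, and Cai et al.\ (2023) for binary outcomes, reach $m_0$ of order $\sqrt n$ up to logarithms. This order is optimal in their setting (see also Cai and Guo, 2017). Their arguments use the fact that the errors are centered given the regressors of \emph{all} sampled units, which can fail under dependent or informative sampling.

For survey data, McConville et al.\ (2017) and White et al.\ (2026) give design-based theory for penalized regression with a fixed number of regressors. Jasiak and Tuvaandorj (2026) study selective inference in growing dimension with independent observations.

We know of no earlier result that covers dependent, informative samples with $p>n$ and an unrestricted inverse Hessian, or that identifies the limits of inference in that setting. Our lower bound shows that the $\sqrt n$ sparsity of the second branch is unattainable there. This holds even if all weights equal one, every observation follows the logit model exactly, and every design effect tends to one.

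Section 2 describes the designs. Section 3 presents the estimator and its asymptotic validity. Section 4 gives the optimality results, and Section 5 concludes. Appendix A contains the regularity conditions and all proofs.

\section{Design Description and Target Parameter}

\subsection{Population and Sample}

The population is a probability law $P$ for $z=(y,x)$, where $x\in\mathbb R^{p+1}$ includes a constant. We write $Pf=\int f\,dP$. The sample is a finite random collection of points $z_i$ with weights $w_i\ge0$, which may also be random. Weighted means are denoted by
\[
\Pn f=n^{-1}\sum_i w_if(z_i).
\]
Here $n$ is the nominal sample size. In a cluster sample it is the number of clusters. The population, $p$ and the design may all change with $n$.

Let $a$ be the cumulant function of the GLM, so that $a(s)=\log(1+e^s)$ in the logit case. The target $\theta_0=(\alpha_0,\beta_0')'$, the residual $\eps$ and the Hessian $H$ are defined by
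\[
P[x\eps]=0,\qquad \eps=y-\dot a(x'\theta_0),\qquad H=P[\ddot a(x'\theta_0)xx'].
\]
The conditional mean of $y$ need not equal $\dot a(x'\theta_0)$. The vector $\theta_0$ has $m_0$ nonzero entries, and $m\ge m_0\vee1$ is an upper bound. As in JMT, the object of inference is $\rho(\theta_0)\in\mathbb R^r$, where $r$ is fixed and $\rho$ is a known function with $(p+1)\times r$ Jacobian $\dot\rho$.

\subsection{The Design Condition}

Let $\|f\|_{\psi_1}=\inf\{s>0:Pe^{|f|/s}\le2\}$. Throughout, $C_u$ is a fixed constant.

\begin{assumption}[Design of order $\bar q$]\label{A1}
For every nonrandom function $f$ and every $q\in[2,\bar q]$,
\[
\big(\E|\Pn f-Pf|^q\big)^{1/q}\le C_u\|f\|_{\psi_1}\sqrt{q/n}.
\]
\end{assumption}

Order $2$ asks only for a mean squared error of order $1/n$. Order $n$ is the moment form of Bernstein's inequality.

\begin{lemma}\label{designs}
The following designs have order $n$, with a constant that depends only on $C_w$.
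\begin{itemize}
\item[(a)] The sample consists of $n$ independent clusters, each of total weight at most $C_w$, and $\E\Pn f=Pf$ for all $f\geq0$.
\item[(b)] A finite population of $N$ units is drawn independently from $P$. Given this population, the inclusion indicators are negatively associated with means $\pi_i$, and $w_i=n/(N\pi_i)\le C_w$.
\end{itemize}
\end{lemma}

In (a), cluster sizes and dependence within clusters are unrestricted. Part (b) includes Poisson sampling, stratified simple random sampling without replacement and rejective sampling (Joag-Dev and Proschan, 1983). In both parts, selection may depend on the outcomes. The lemma is a standard exponential bound; compare Bertail and Cl\'emen\c{c}on (2019). A proof is given in Appendix A.2.

\section{Estimation Methodology: Debiased Lasso with a Penalized Direction}

The initial estimator is the survey-weighted Lasso
\[
\hat\theta\in\argmin_{\theta=(\alpha,\beta')'}\ \{-L_n(\theta)+\lambda\|\beta\|_1\},
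\]
where:
\begin{itemize}
\item $L_n(\theta)=\Pn[yx'\theta-a(x'\theta)]$ is the weighted log-likelihood, up to a constant;
\item $S(\theta)=\Pn[x(y-\dot a(x'\theta))]$ is its gradient;
\item $\hat H(\theta)=\Pn[\ddot a(x'\theta)xx']$ is its negative Hessian.
\end{itemize}

\paragraph{Inference via Penalized Debiasing.}
Choose a second penalty $\mu\ge0$. For each column $\dot\rho_l$ of the Jacobian, compute
\begin{equation}\label{uhat}
\hat u_l\in\argmin_v\ \Big\{\tfrac12v'\hat H(\hat\theta)v-v'\dot\rho_l(\hat\theta)+\mu\|v\|_1\Big\}.
\end{equation}
With $\hat U=(\hat u_1,\dots,\hat u_r)$, set
\[
\tilde\rho=\rho(\hat\theta)+\hat U'S(\hat\theta),\qquad \hat V=\hat U'\hat I(\hat\theta)\hat U,
\]
where $\hat I$ is the design's variance estimator applied to the score (Appendix A.1). All programs are convex, and the sample is not split. The proof shows that minimizers exist with probability approaching one, and any of them may be used. For $\mu=0$ we have $\hat U=\hat H(\hat\theta)^{-1}\dot\rho(\hat\theta)$, which gives the estimator of JMT.

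Program \eqref{uhat} is the dual form of the program of Javanmard and Montanari (2014), and it is the Lasso Riesz estimator of Chernozhukov et al.\ (2022). The idea of aiming at a sparse surrogate for a dense direction appears in van de Geer (2019) for Gaussian linear models. What we add is the use of a penalty near $n^{-1/4}$, far above the noise level. At that penalty, bounded eigenvalues alone force the population solution to be sparse enough to estimate under any design of order $n$.

Let $U_\mu$ be that population solution, obtained from \eqref{uhat} with $H$ and $\dot\rho(\theta_0)$ in place of their estimates. Thus $U_0=H^{-1}\dot\rho(\theta_0)$. Define the effective dimension
\[
t(\mu)=\max_{l\le r}\sum_j\min\{1,(U_0)_{jl}^2/\mu^2\}\quad(\mu>0),\qquad t(0)=p+1.
\]
Since $\|U_0\|$ is bounded under our assumptions, we always have $t(\mu)=O(\mu^{-2})$.

\paragraph{Asymptotic Validity.}
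Call a sequence $\ell$ \emph{admissible} if $p(q/\ell)^{q/2}\to0$ for some sequence $q\in[2,\bar q]$. If $\bar q\ge\log(p\vee n)$, then $\ell=e^4\log(p\vee n)$ is admissible. If $\bar q$ is fixed, any $\ell$ with $\ell/p^{2/\bar q}\to\infty$ is admissible.

Two more assumptions are stated in Appendix A.1. Assumption \ref{A2} collects the usual boundedness and smoothness conditions. Assumption \ref{A3} says that a single weighted mean is asymptotically normal and has a consistent standard error.

\begin{proposition}[Asymptotic Validity under Dependent Sampling]\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, together with one of the following conditions:
\begin{itemize}
\item[(i)] $p^2/n\to0$, $\mu=0$, and $\lambda\ge0$ satisfies $\sqrt n\,m\lambda^2\to0$;
\item[(ii)] $\lambda=C_\lambda\sqrt{\ell/n}$ for an admissible $\ell$ and a large enough constant $C_\lambda$, and
\[
\mu\ge\lambda,\qquad \mu m\sqrt\ell\to0,\qquad t(\mu)/\sqrt n\to0.
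\]
\end{itemize}
The conditions on $\mu$ in (ii) hold for $\mu=(nm^2\ell)^{-1/6}$ whenever $m^2\ell/\sqrt n\to0$. Under either (i) or (ii),
\begin{equation}\label{linear}
\sqrt n\,(\tilde\rho-\rho(\theta_0))=\sqrt n\,U_\mu'S(\theta_0)+o_p(1).
\end{equation}
If Assumption \ref{A3} also holds and the smallest singular value of $U_\mu$ is bounded away from zero, then
\begin{equation}\label{clt}
\hat V^{-1/2}\sqrt n\,(\tilde\rho-\rho(\theta_0))\stackrel{d}{\longrightarrow}N(0,I_r).
\end{equation}
The condition on $U_\mu$ holds whenever $\mu^2t(\mu)\to0$, and hence always under (i). It also holds if some $O(m)$ rows of $\dot\rho(\theta_0)$ form a matrix whose $r$th singular value is bounded away from zero. Without this condition, the Wald ellipsoid based on $\hat V+\varsigma I_r$ has at least nominal asymptotic coverage for every fixed $\varsigma>0$.
\end{proposition}

The proof is in Appendix A.3. Appendix A.2 shows that the setting of JMT satisfies our three assumptions, so case (i) contains their proposition. At their penalty $\lambda\asymp\sqrt{\log p/n}$, it also removes the factor $\sqrt p$ from their sparsity condition. For $\lambda=O(n^{-1/2})$ it needs no sparsity.

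Case (ii) gives the second alternative in \eqref{new}. The row condition is always met when $\rho$ selects coefficients. Knowledge of $m$ is not essential: $\mu=n^{-1/4}\log\log n$ works whenever $m^2\ell(\log\log n)^2=o(\sqrt n)$.

Case (ii) also covers the customary sparse-inverse regime. Take $\ell\asymp\log(p\vee n)$ and $\mu=\lambda$. If the columns of $U_0$ have $o(\sqrt n)$ nonzero entries, or have bounded $\ell_1$ norm, then $t(\mu)=o(\sqrt n)$. The remaining requirement is $m\log(p\vee n)=o(\sqrt n)$.

\section{Optimality Results}

Two errors compete in Proposition \ref{main}. The penalty leaves a bias of order $\mu m\sqrt{\ell/n}$. The estimation error in $\hat U$ may be correlated with the score, which contributes $t(\mu)/n$. With independent data, errors of the second kind can be reduced by sample splitting (Newey and Robins, 2018). We now show that no method avoids this trade-off when the dependence is unknown.

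Consider the first slope, $\rho(\theta)=\beta_1=e_1'\theta$, in the logit case, and fix $\nu\in(1,2]$. Let $\mathcal M_n(\bar q)$ contain all pairs of a population and a design that satisfy Assumptions \ref{A1} and \ref{A2}, $m_0\le m$ and $\|H^{-1}e_1\|_\nu\le C_u$. Here $C_u$ is a sufficiently large constant. For $\nu=2$ the last restriction follows from Assumption \ref{A2}, so the inverse Hessian is unrestricted. An estimator is any function of the sample and its weights. Put
\[
t_*=\big(m\sqrt{n\log n}\big)^{\nu/(1+\nu)},\qquad R_n=\frac1{\sqrt n}+\frac{\min\{p,t_*\}}{n}.
\]

\begin{proposition}[Minimax Rate and Sharpness]\label{sharp}
\leavevmode
\begin{itemize}
\item[(a)] Let $\log p=O(\log n)$ and $m\log n=o(\sqrt n)$. With penalties that depend only on $(n,p,m,\nu,C_u)$, we have $\tilde\rho-\beta_{0,1}=O_p(R_n)$ uniformly over $\mathcal M_n(n)$. Conversely, for some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\mathcal M_n(n)}\Pr\big(|\check\beta-\beta_{0,1}|\ge cR_n\big)\ge\tfrac13.
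\]
\item[(b)] If $\min\{p,(m^2\log n)^{\nu/2}\}/\sqrt n\to\infty$, there are subclasses $\mathcal M_n'\subset\mathcal M_n(n)$ and numbers $M_n\to\infty$ such that
\[
\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\mathcal M_n'}\Pr\big(\sqrt n\,|\check\beta-\beta_{0,1}|\ge M_n\big)\ge\tfrac12.
\]
In $\mathcal M_n'$ the sample consists of $n$ exchangeable observations with unit weights. Each has law $P$, and $P$ follows the logit model exactly, with bounded $x'\theta_0$. Uniformly in $f$, $n\operatorname{Var}(\Pn f)=(1+o(1))\operatorname{Var}_P(f)$. Assumption \ref{A3} holds with the ordinary sample information matrix.
\item[(c)] If $\nu=2$, $p/\sqrt n\to\infty$ and $m/\log n\to\infty$, the conclusions of (b) hold with $\mathcal M_n'\subset\mathcal M_n(2)$.
\end{itemize}
\end{proposition}

The proof is in Appendix A.4. With $\nu=2$, part (b) shows that \eqref{new} is sharp when $\log p=O(\log n)$. For general $\nu$ and $p/\sqrt n\to\infty$, the critical sparsity is $n^{1/(2\nu)}/\sqrt{\log n}$. Its exponent moves from $1/4$ toward $1/2$ as the debiasing direction becomes sparser. Part (c) shows that the dimension threshold $\sqrt n$ of JMT is the right one if only second moments of the design are controlled, even for very sparse models.

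The lower bounds use the classical comparison of two priors (Tsybakov, 2009, Section 2.7.4). We construct two priors on populations and designs that give exactly the same distribution of the data.

\section{Conclusion}

Independence, nonrandom weights and correct specification can all be dropped from the theory of the survey-weighted debiased Lasso. If only the mean squared errors of weighted means are controlled, the critical dimension is $p\asymp\sqrt n$. Under Bernstein-type bounds, the critical quantity for polynomial $p$ is $\min\{p,m_0^2\log n\}$, and a heavily penalized debiasing direction attains the minimax rate.

\subsubsection*{Limitations}
The lower bounds concern the worst case over designs. More can be done when the dependence is known; for example, Cai et al.\ (2023) allow larger $m_0$ for independent, correctly specified samples. Sharpness is not established for fixed orders $\bar q>2$ or for superpolynomial $p$. For the designs in Lemma \ref{designs}(b), we prove \eqref{linear} but leave the one-dimensional Assumption \ref{A3} as a hypothesis; see H\'ajek (1964) for results of that type. The constant $C_\lambda$ depends on $C_u$, and cross-validation is not analyzed.

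\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adamek, R., Smeekes, S. and Wilms, I. (2023). Lasso inference for high-dimensional time series. \emph{J. Econometrics} 235, 1114--1143.

Bertail, P. and Cl\'emen\c{c}on, S. (2019). Bernstein-type exponential inequalities in survey sampling: conditional Poisson sampling schemes. \emph{Bernoulli} 25, 3527--3554.

Binder, D. A. (1983). On the variances of asymptotically normal estimators from complex surveys. \emph{Int. Statist. Rev.} 51, 279--292.

B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.

B\"uhlmann, P. and van de Geer, S. (2015). High-dimensional inference in misspecified linear models. \emph{Electron. J. Statist.} 9, 1449--1473.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 615--646.

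Cai, T. T., Guo, Z. and Ma, R. (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. \emph{J. Amer. Statist. Assoc.} 118, 1319--1332.

Chernozhukov, V., Newey, W. K. and Singh, R. (2022). Automatic debiased machine learning of causal and structural effects. \emph{Econometrica} 90, 967--1027.

H\'ajek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. \emph{Ann. Math. Statist.} 35, 1491--1523.

Jasiak, J., MacKenzie, P. and Tuvaandorj, P. (2025). Digital adoption and cyber security: an analysis of Canadian businesses. arXiv:2504.12413.

Jasiak, J. and Tuvaandorj, P. (2026). Selective inference for survey-weighted generalized linear models: growing dimension and average marginal effects. arXiv:2304.07855.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2869--2909.

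Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.} 11, 286--295.

Liang, L. and Tan, Z. (2025). Debiased prediction inference with non-sparse loadings in misspecified high-dimensional regression models. arXiv:2507.10944.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

McConville, K. S., Breidt, F. J., Lee, T. C. M. and Moisen, G. G. (2017). Model-assisted survey regression estimation with the lasso. \emph{J. Surv. Statist. Methodol.} 5, 131--158.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.

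Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso. \emph{Electron. J. Statist.} 13, 2970--3008.

van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42, 1166--1202.

White, G. W., McConville, K. S. and Schumacher, C. S. (2026). A penalized logistic generalized regression estimator. arXiv:2608.28852.

Xia, L., Nan, B. and Li, Y. (2023). Debiased lasso for generalized linear models with a diverging number of covariates. \emph{Biometrics} 79, 344--357.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Statist. Soc. B} 76, 217--242.

}

\appendix
\section{Technical Appendix}

\subsection{Notation and Regularity Conditions}

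We write $\|\cdot\|$ for the Euclidean and spectral norms, $v_T$ for the restriction of $v$ to an index set $T$, and ``wpa1'' for ``with probability approaching one.'' The positive constants $c$ and $C$ do not depend on $n$ and may change between occurrences. Sub-Gaussian norms $\|\cdot\|_{\psi_2}$ are taken under $P$. Let $f_v=(x'v)\eps$.

\begin{assumption}[Model and function of interest]\label{A2}
\leavevmode
\begin{itemize}
\item[(a)] On $\mathbb R$, $0\le\ddot a\le C_u$ and $\ddot a$ is $C_u$-Lipschitz.
\item[(b)] On the sample space, $\|x\|_\infty\le C_u$. Moreover, $\|x'v\|_{\psi_2}\le C_u\|v\|$ for all $v$, $\|\eps\|_{\psi_2}\le C_u$, and $\lambda_{\min}(H)\ge1/C_u$.
\item[(c)] The singular values of $\dot\rho(\theta_0)$ lie in $[1/C_u,C_u]$, $r\le p+1$, and $\dot\rho$ is $C_u$-Lipschitz on the ball of radius $1/C_u$ around $\theta_0$.
\end{itemize}
\end{assumption}

\begin{assumption}[Inference for one weighted mean]\label{A3}
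There is a symmetric bilinear form $\hat\Omega$, computed from the sample, with $0\le\hat\Omega(f,f)\le C_u\Pn f^2$ for all $f$. There are also nonrandom matrices $\Omega$ with eigenvalues in $[1/C_u,C_u]$ such that, for every nonrandom sequence of unit vectors $v$,
\[
\frac{\sqrt n\,\Pn f_v}{(v'\Omega v)^{1/2}}\stackrel{d}{\longrightarrow}N(0,1),\qquad \hat\Omega(f_v,f_v)-v'\Omega v\stackrel{p}{\longrightarrow}0.
\]
\end{assumption}

The matrix $\hat I(\theta)$ is the Gram matrix of the coordinates of $x(y-\dot a(x'\theta))$ under $\hat\Omega$.

\subsection{Additional Details on the Designs}

\begin{proof}[Proof of Lemma \ref{designs}]
By scaling and splitting $f$ into positive and negative parts, we may assume $f\ge0$ and $Pe^f\le2$. We show that
\begin{equation}\label{mgf}
\E\exp\{sn(\Pn f-Pf)\}\le\exp(2C_wns^2),\qquad |s|\le1/C_w.
\end{equation}
The moment bound then follows from $|X|^q\le(q/(es))^q(e^{sX}+e^{-sX})$ with $s=\sqrt{q/n}/C_w$. The function $\psi(s)=e^s-1-s$ is convex, vanishes at zero, and satisfies $\psi(bs)\le b^2e^s$ for $|b|\le1$ and $s\ge0$.

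(a) Let $Z_g(f)$ be the weighted total of $f$ in cluster $g$. The numbers $w_i/C_w$ in a cluster sum to at most one, so Jensen's inequality gives $\psi(sZ_g(f))\le C_ws^2Z_g(e^f)$. Hence
\[
\E e^{sZ_g(f)}\le\exp\{s\E Z_g(f)+C_ws^2\E Z_g(e^f)\}.
\]
Multiplying over clusters proves \eqref{mgf}.

(b) For negatively associated variables, the mean of a product of positive coordinate functions, all monotone in the same direction, is at most the product of their means. Given the population, the mean of $e^{sn\Pn f}$ is therefore at most
\[
\prod_{i=1}^N\big\{1+\pi_i(e^{sw_if(z_i)}-1)\big\}\le\prod_{i=1}^N\Big\{1+\frac nN\big(sf(z_i)+C_ws^2e^{f(z_i)}\big)\Big\}.
\]
The factors on the right are independent. Taking expectations proves \eqref{mgf}.
\end{proof}

\paragraph{Standard errors for cluster samples.}
In Lemma \ref{designs}(a), let $\Omega=\operatorname{Var}(\sqrt nS(\theta_0))$ and suppose its smallest eigenvalue is bounded away from zero. Jensen's inequality gives $\sum_g\E Z_g(f_v)^4\le C_w^3nPf_v^4=O(n)$, so Lyapunov's theorem applies. If each $Z_g(f_v)$ has mean zero, take $\hat\Omega(f,f)=n^{-1}\sum_gZ_g(f)^2$. If instead the clusters form strata of $n_h\ge2$ identically distributed clusters, take $n^{-1}\sum_hn_hs_h^2(f)$, where $s_h^2(f)$ is the sample variance of the totals in stratum $h$. In each case the form is at most $2C_w\Pn f^2$, and at $f=f_v$ it has mean $v'\Omega v$ and variance $O(1/n)$. Thus Assumption \ref{A3} holds.

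\paragraph{The setting of JMT.}
Scale their weights to average one. This changes $\lambda$ by a bounded factor and leaves the studentized statistic unchanged. Let $P=n^{-1}\sum_iw_iP_i$, where $P_i$ is the law of observation $i$, and treat each observation as a cluster. Assumptions \ref{A1} and \ref{A3} then hold, with their matrix $\hat I$.

Their bound on $\sup_y|y-\dot a(x_i'\theta_0)|$ makes the outcome space bounded. Since $\ddot a$ and its derivative are the second and third central moments of the outcome, Assumption \ref{A2}(a) follows. Parts (b) and (c) follow from their remaining conditions. Their proposition does not display an upper bound on $\|\dot\rho(\theta_0)\|$, but their proof uses one.

\subsection{Proof of Proposition \ref{main}}

We begin with three lemmas. The first shows that the population program is active, or nearly so, on a small nonrandom set.

\begin{lemma}\label{pop}
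Let $u$ and $u^0$ be corresponding columns of $U_\mu$ and $U_0$. Put $\gamma=H(u^0-u)$ and $T=\{j:|\gamma_j|\ge\mu/2\}$. Then
\[
\|\gamma\|_\infty\le\mu,\qquad \|u-u^0\|\le C\mu\sqrt{t(\mu)},\qquad \|u\|\le C,\qquad |T|\le Ct(\mu).
\]
For every $v$,
\begin{equation}\label{slack}
\mu(\|u+v\|_1-\|u\|_1)-\gamma'v\ge\tfrac\mu2\|v_{T^c}\|_1.
\end{equation}
\end{lemma}

\begin{proof}
If $\mu=0$, then $T$ contains all indices and the claims are immediate. Let $\mu>0$. The optimality conditions are $|\gamma_j|\le\mu$ and $\gamma_ju_j=\mu|u_j|$. With $d=u^0-u$, they give
\[
c\|d\|^2\le\gamma'd\le\sum_{|u^0_j|>\mu}\mu|d_j|+\sum_{|u^0_j|\le\mu}|\gamma_j||u_j^0|\le\mu\sqrt{t(\mu)}\,(\|d\|+\|\gamma\|).
\]
Since $\|\gamma\|\le C\|d\|$, both $\|d\|$ and $\|\gamma\|$ are at most $C\mu\sqrt{t(\mu)}\le C$. It follows that $|T|\le4\|\gamma\|^2/\mu^2\le Ct(\mu)$. Each coordinate contributes a nonnegative amount to the left side of \eqref{slack}. For $j\notin T$ we have $u_j=0$, and the contribution is $\mu|v_j|-\gamma_jv_j\ge\mu|v_j|/2$.
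\end{proof}

\begin{lemma}\label{dev}
Let $\phi$ and $T$ be nonrandom, with $\|\phi\|_{\psi_1}\le C$ and $|T|\le Ct$, and let $\ell$ be admissible. Put $g=(\Pn-P)[\phi x]$ and $G=(\Pn-P)[\phi xx']$. Then $\|P[\phi xx']\|\le C$, and:
\begin{itemize}
\item[(a)] $\|g_T\|=O_p(\sqrt{t/n})$, and $\|g\|_\infty\le C\sqrt{\ell/n}$ wpa1.
\item[(b)] For nonrandom $\omega\ge0$,
\[
\sup_{\|v\|\le1,\ \|v_{T^c}\|_1\le\omega}|v'Gv|=O_p\Big(\frac{t+\omega\sqrt{t\ell}+\omega^2\ell}{\sqrt n}\Big).
\]
If $\bar q=n$, $t=o(n)$ and $|\phi|\le C$, the first term in the numerator may be replaced by $\sqrt t$.
\end{itemize}
\end{lemma}

\begin{proof}
The bound on $P[\phi xx']$ follows from the Cauchy--Schwarz inequality. The functions $\phi x_j$ and $\phi x_ix_j$ have bounded $\psi_1$ norms. Summing second moments gives $\|g_T\|=O_p(\sqrt{t/n})$ and $\|G_{TT}\|=O_p(t/\sqrt n)$.

Take $q$ from the definition of admissibility. Each entry of $g$ and $G$ has $L^q$ norm at most $C\sqrt{q/n}$. By Minkowski's inequality in $L^{q/2}$, each column norm $\|G_{Tj}\|$ has $L^q$ norm at most $C\sqrt{tq/n}$. Markov's inequality and a union bound now give
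\[
\|g\|_\infty\le C\sqrt{\ell/n},\qquad \max_j\|G_{Tj}\|\le C\sqrt{t\ell/n},\qquad \max_{i,j}|G_{ij}|\le C\ell/\sqrt n,
\]
outside an event of probability at most $2(p+1)(q/\ell)^{q/2}+(p+1)^2(q/\ell)^q\to0$. Splitting $v'Gv$ into blocks proves the display in (b).

If $\phi$ is bounded, then $\|\phi(x'v)^2\|_{\psi_1}\le C$ for unit $v$. The norm $\|G_{TT}\|$ is at most twice the maximum of $|v'Gv|$ over a $1/4$-net of the unit sphere of $\mathbb R^T$, which can be chosen with at most $9^{|T|}$ points. Assumption \ref{A1} with $q=|T|\vee2$ bounds the $L^q$ norm of this maximum by $C\sqrt{t/n}$.
\end{proof}

The third lemma is the usual localization argument for convex criteria; see B\"uhlmann and van de Geer (2011, Chapter 6). For $\eta>0$, let
\[
\mathcal K_M(T,\mu,\eta)=\{v:\|v\|^2+\mu\|v_{T^c}\|_1\le M^2\eta^2\}.
\]

\begin{lemma}\label{loc}
Let $F$ be a random finite convex function with $F(0)=0$, and let $B_n=O_p(1)$ be nonnegative. Suppose that, for every fixed $M$, wpa1 and uniformly on $\mathcal K_M(T,\mu,\eta)$,
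\[
F(v)\ge c(\|v\|^2+\mu\|v_{T^c}\|_1)-B_n\eta\|v\|-o_p(\eta^2),
\]
where $c$ and $B_n$ do not depend on $M$. Then $F$ has a minimizer wpa1, and all minimizers satisfy $\|v\|^2+\mu\|v_{T^c}\|_1=O_p(\eta^2)$.
\end{lemma}

\begin{proof}
On the boundary of the compact convex set $\mathcal K_M$, we have $F\ge(cM^2-B_nM-o_p(1))\eta^2$. For large $M$ this is positive with limiting probability arbitrarily close to one. On that event, convexity and $F(0)=0$ make $F$ positive outside $\mathcal K_M$.
\end{proof}

We now prove the proposition in four steps. Steps 1--3 treat one component of $\rho$ at a time, with $u$, $\gamma$ and $T$ as in Lemma \ref{pop}. Write $\delta=\hat\theta-\theta_0$, $\Delta=\hat u-u$, $S_0=S(\theta_0)$ and $d_1=(\hat H(\theta_0)-H)u$. In case (ii), apply Lemma \ref{dev}(a) with $\phi=\eps$ and $\phi=\ddot a(x'\theta_0)x'u$. For large $C_\lambda$ it gives
\begin{equation}\label{noise}
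\|S_0\|_\infty\vee\|d_1\|_\infty\le\lambda/4\quad\text{wpa1}.
\end{equation}
In case (i) the complements of the index sets below are empty. Then \eqref{noise} is not needed, and Lemma \ref{dev}(b) is used with $\omega=0$.

\paragraph{Step 1: The initial estimator.}
In case (i), let $J$ contain all indices and put $\eta_1^2=(p+1)/n+m\lambda^2$. In case (ii), let $J$ consist of the intercept and the support of $\theta_0$, and put $\eta_1^2=m\ell/n$. In both cases $|J|=O(n\eta_1^2)$ and $n\eta_1^2=o(\sqrt n)$. For (ii), the latter follows from $\mu\ge\lambda$ and $\mu m\sqrt\ell\to0$.

On $\mathcal K_M(J,\lambda,\eta_1)$ we have $\|v\|_1=o(1)$. In case (ii) we have more precisely $\|v\|_1=O(m\sqrt{\ell/n})$. Apply Lemma \ref{dev}(b) to $v/(M\eta_1)$, with $\omega=M\eta_1/\lambda$ in case (ii). Since $\omega^2\ell=O(n\eta_1^2)$, each $\phi$ allowed in that lemma satisfies
\begin{equation}\label{curv1}
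\sup_{v\in\mathcal K_M(J,\lambda,\eta_1)}\big|(\Pn-P)[\phi(x'v)^2]\big|=o_p(\eta_1^2).
\end{equation}
Let $F_1(v)$ be the Lasso criterion at $\theta_0+v$ minus its value at $\theta_0$. Taylor's theorem, $|x'v|\le C\|v\|_1$, \eqref{noise} and \eqref{curv1} give, on this set,
\begin{align*}
F_1(v)&\ge-v'S_0+\tfrac12v'\hat H(\theta_0)v-C\|v\|_1\Pn(x'v)^2+\lambda\|v_{J^c}\|_1-\lambda\sqrt m\|v\|\\
&\ge c\|v\|^2+\tfrac34\lambda\|v_{J^c}\|_1-\big(\|(S_0)_J\|+\lambda\sqrt m\big)\|v\|-o_p(\eta_1^2).
\end{align*}
The coefficient of $\|v\|$ is $O_p(\eta_1)$, so Lemma \ref{loc} applies. Combining it with \eqref{curv1} for $\phi=1+(x'u)^2$ yields
\begin{equation}\label{pilot}
\|\delta\|=O_p(\eta_1),\qquad \|\delta\|_1=o_p(1),\qquad \Pn\big[(1+(x'u)^2)(x'\delta)^2\big]=O_p(\eta_1^2).
\end{equation}
In case (ii), we also obtain $\|\delta\|_1=O_p(m\sqrt{\ell/n})$.

\paragraph{Step 2: The debiasing direction.}
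Put $t=t(\mu)$ and $\eta^2=\eta_1^2+t/n$, so that $n\eta^2=o(\sqrt n)$. In case (ii), take $\omega=M\eta/\mu$, for which $\omega^2\ell=O(n\eta^2)$. In both cases Lemma \ref{dev}(b) gives
\begin{equation}\label{curv2}
\sup_{v\in\mathcal K_M(T,\mu,\eta)}\big|(\Pn-P)[\phi(x'v)^2]\big|=o_p(\eta^2).
\end{equation}
The rest of Step 2 and all of Step 3 use the size of $t$ only through $|T|\le Ct$ and through \eqref{curv2} for $\phi=1$ and $\phi=\ddot a(x'\theta_0)$.

Let $F_2(v)$ be the criterion in \eqref{uhat} at $u+v$ minus its value at $u$. Define $d_2=(\hat H(\hat\theta)-\hat H(\theta_0))u$ and $d_3=\dot\rho(\theta_0)-\dot\rho(\hat\theta)$. Since $\gamma=\dot\rho(\theta_0)-Hu$, inequality \eqref{slack} gives
\[
F_2(v)\ge\tfrac12v'\hat H(\hat\theta)v+v'(d_1+d_2+d_3)+\tfrac\mu2\|v_{T^c}\|_1.
\]
By Lemma \ref{dev}(a), \eqref{noise}, \eqref{pilot} and \eqref{curv2}, the following bounds hold wpa1, uniformly on $\mathcal K_M(T,\mu,\eta)$:
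\begin{align*}
v'\hat H(\hat\theta)v&\ge v'\hat H(\theta_0)v-C\|\delta\|_1\Pn(x'v)^2\ge c\|v\|^2-o_p(\eta^2),\\
|v'd_1|&\le O_p(\sqrt{t/n})\|v\|+\tfrac\mu4\|v_{T^c}\|_1,\\
|v'd_2|&\le C\{\Pn(x'v)^2\}^{1/2}\{\Pn[(x'u)^2(x'\delta)^2]\}^{1/2}\le O_p(\eta_1)\|v\|+o_p(\eta^2),\\
|v'd_3|&\le O_p(\eta_1)\|v\|.
\end{align*}
The $O_p$ factors do not depend on $M$. Lemma \ref{loc} and \eqref{curv2} therefore give
\begin{equation}\label{dir}
\|\Delta\|^2+\mu\|\Delta_{T^c}\|_1+\Pn(x'\Delta)^2=O_p(\eta^2).
\end{equation}

\paragraph{Step 3: The linear expansion.}
Expanding $\dot a$ around $x'\hat\theta$ gives $S(\hat\theta)=S_0-\hat H(\hat\theta)\delta+\Pn[xR]$, where $|R|\le C(x'\delta)^2$. Also, $\rho(\hat\theta)-\rho(\theta_0)=\dot\rho(\hat\theta)'\delta+O_p(\eta_1^2)$. Hence
\[
\tilde\rho-\rho(\theta_0)-u'S_0=\Delta'S_0+\big(\dot\rho(\hat\theta)-\hat H(\hat\theta)\hat u\big)'\delta+\Pn[(x'\hat u)R]+O_p(\eta_1^2).
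\]
Because $T$ is nonrandom, the first term can be bounded without any independence between $\Delta$ and $S_0$:
\[
|\Delta'S_0|\le\|\Delta\|\,\|(S_0)_T\|+\|\Delta_{T^c}\|_1\|S_0\|_\infty=O_p(\eta^2).
\]
The second term is at most $\mu\|\delta\|_1$ in absolute value, by the optimality conditions for \eqref{uhat}. The third is at most
\[
C\,\Pn[|x'u|(x'\delta)^2]+C\|\delta\|_1\{\Pn(x'\Delta)^2\}^{1/2}\{\Pn(x'\delta)^2\}^{1/2}=O_p(\eta^2),
\]
by \eqref{pilot} and \eqref{dir}. Thus
\begin{equation}\label{rem}
\tilde\rho-\rho(\theta_0)-u'S_0=O_p\big(\eta^2+\mu m\sqrt{\ell/n}\big),
\end{equation}
where the last term is absent if $\mu=0$. The right side is $o_p(n^{-1/2})$, which proves \eqref{linear}.

Suppose $m^2\ell/\sqrt n\to0$ and $\mu=(nm^2\ell)^{-1/6}$. Then both $\mu m\sqrt\ell$ and $\mu^{-2}/\sqrt n$ equal $(m^2\ell/\sqrt n)^{1/3}$. Also $\mu\ge n^{-1/4}\ge\lambda$ eventually. This verifies the stated choice of $\mu$.

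\paragraph{Step 4: Studentization.}
Let $\hat f=(x'\hat u)(y-\dot a(x'\hat\theta))$. By \eqref{pilot}, \eqref{dir}, and \eqref{curv2} with $\phi=\eps^2$,
\[
\Pn(\hat f-f_u)^2\le2\,\Pn[\eps^2(x'\Delta)^2]+C\|\delta\|_1^2\,\Pn(x'\hat u)^2=o_p(1).
\]
Hence $\hat\Omega(\hat f-f_u,\hat f-f_u)=o_p(1)$ for every column. Assumption \ref{A3}, polarization and the Cauchy--Schwarz inequality for $\hat\Omega$ give $\hat V-U_\mu'\Omega U_\mu=o_p(1)$.

Every subsequence has a further subsequence along which $U_\mu'\Omega U_\mu$ converges to some $V$. Along it, the Cram\'er--Wold device gives $\sqrt nU_\mu'S_0\stackrel{d}{\to}Z\sim N(0,V)$. If the smallest singular value of $U_\mu$ is bounded away from zero, then $V$ is invertible and \eqref{clt} follows. In general, $Z'(V+\varsigma I_r)^{-1}Z$ is stochastically at most $\chi^2_r$, which gives the coverage claim.

Finally, if $\mu^2t(\mu)\to0$, then $\|U_\mu-U_0\|\to0$ by Lemma \ref{pop}. On any $O(m)$ rows, $HU_\mu$ differs from $\dot\rho(\theta_0)$ by $O(\mu\sqrt m)=o(1)$ in norm, and $\|H\|\le C$. These facts prove the two sufficient conditions on $U_\mu$. \qed

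\subsection{Proof of Proposition \ref{sharp}}

\paragraph{Upper bound.}
Take $\ell=e^4\log(p\vee n)\asymp\log n$ and $\lambda=C_\lambda\sqrt{\ell/n}$. Since $m\ell=o(\sqrt n)$, Step 1 above applies as in case (ii).

If $p\le t_*$, take $\mu=0$ and $t=p+1=o(n)$. The last sentence of Lemma \ref{dev}(b) gives \eqref{curv2} for bounded $\phi$.

If $p>t_*$, take $\mu=t_*^{-1/\nu}$ and $t=t_*$. Since $\min\{1,s^2\}\le|s|^\nu$, we have $t(\mu)\le Ct$. Eventually $\mu\ge n^{-1/(1+\nu)}\ge\lambda$. Moreover, $t=\mu m\sqrt{n\log n}\ge cm\ell$, so $\eta^2\asymp t/n$. For $\omega=M\eta/\mu$ it follows that
\[
\omega\sqrt\ell=O(\sqrt t),\qquad \omega\sqrt{t\ell}=O(m\ell)=o(\sqrt n).
\]
The last sentence of Lemma \ref{dev}(b) again gives \eqref{curv2} for bounded $\phi$.

In both cases \eqref{rem} holds, with right side $O_p((m\ell+\min\{p,t_*\})/n)$. Assumption \ref{A1} gives $u'S_0=O_p(n^{-1/2})$. The argument applies along every sequence in $\mathcal M_n(n)$, so the bound $O_p(R_n)$ is uniform.

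\paragraph{Lower bounds.}
Let $t$ be an integer and $\kappa\in(0,1]$ a number, both chosen in Step 4, with
\begin{equation}\label{tcond}
\sqrt n\le t\le p-1,\qquad t^{1+1/\nu}=o(n).
\end{equation}
Put $\sigma=\kappa/\sqrt n$ and $k=2\lceil\sqrt n\,t^{-1/\nu}\rceil$. Since $\nu>1$, we have $\log k\asymp\log n$. For large $n$ we also have $k\sigma\le4t^{-1/\nu}$.

\paragraph{Step 1: A family of logit populations.}
Let $\vartheta=((h_j,b_j))_{j\le t}$ satisfy $|h_j|,|b_j|\le k\sigma$, and set $h_j=b_j=0$ for $t<j\le p-1$. Then $\|h\|,\|b\|\le4t^{1/2-1/\nu}\le4$, and $|h_j|+|b_j|\le1/2$ for large $n$.

Under the law $Q_\vartheta$, let $D$ and $Y$ be independent uniform signs. Given $(D,Y)$, let $\zeta_1,\dots,\zeta_{p-1}$ be independent signs with means $Dh_j+Yb_j$. Put $y=(1+Y)/2$ and $x=(1,D,\zeta')'$. With $\alpha_j^\pm=\operatorname{artanh}(b_j/(1\pm h_j))$, the log-odds of $y$ given $x$ are
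\[
\sum_j\log\frac{1+\zeta_j(Dh_j+b_j)}{1+\zeta_j(Dh_j-b_j)}=\sum_j(\alpha_j^++\alpha_j^-)\zeta_j+D\sum_j(\alpha_j^+-\alpha_j^-).
\]
Thus the logit model holds exactly. Its coefficients satisfy $m_0\le\|b\|_0+1$, $\|\theta_0\|_1\le C\|b\|_1$ and $\|\theta_0\|\le C\|b\|$. Since $\operatorname{artanh}$ has derivative at least one,
\begin{equation}\label{coef}
\beta_{0,1}\le-2\sum_jh_jb_j\quad\text{if all }h_jb_j\ge0,\qquad\qquad \beta_{0,1}=0\quad\text{if }b=0.
\end{equation}

We check that $Q_\vartheta$ meets the population requirements of $\mathcal M_n$ when $\|b\|_1\le1$. The vector $x$ is sub-Gaussian, by Hoeffding's lemma given $(D,Y)$. Splitting the second moment into conditional mean and variance gives
\[
Q_\vartheta(v_0+v_1D+v'\zeta)^2\ge v_0^2+(v_1+v'h)^2+\tfrac34\|v\|^2.
\]
Because $\|h\|$ and $x'\theta_0$ are bounded, $\lambda_{\min}(H)\ge c$.

Next, $Q_\vartheta[xD]=(0,1,h')'$ and $|\ddot a(x'\theta_0)-1/4|\le|x'\theta_0|$. Hence $\|4He_1-e_1\|\le C(\|h\|+\|b\|)$, and so $\|H^{-1}e_1-4e_1\|\le Ct^{1/2-1/\nu}$. The rows of $H$ belonging to $\zeta_j$, $j>t$, vanish off the diagonal, so $H^{-1}e_1$ is supported on the first $t+2$ coordinates. H\"older's inequality gives $\|H^{-1}e_1\|_\nu\le C$.

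\paragraph{Step 2: Two priors with the same distribution of the data.}
For $0\le l\le k$, let $\tau_l=\min\{l,k-l\}$. For $1\le l\le k$, let
\[
c_l=\big(l-\tfrac{k+1}2\big)\sigma,\qquad s_l=\tau_{l-1}-\tau_l=\operatorname{sign}(c_l),\qquad W_l=\tau_{l-1}+\tau_l.
\]
The numbers $W_l$ run twice through $1,3,\dots,k-1$. For parts (a) and (b), put $K_l=\sqrt{1+\log W_l}$. For part (c), put $K_l=W_l$. Consider the following labeled atoms in the $(h,b)$ plane:
\[
\begin{array}{c|ccc}
\text{atom}&A_l^+&A_l^-&A_l^*\\\hline
\text{location}&(c_l,\sigma)&(c_l,-\sigma)&(c_l,s_lK_l\sigma)\\
\text{mass}&\tau_l&\tau_{l-1}&1/K_l
\end{array}
\]
Their total mass $W$ lies in $[k^2/2,k^2]$. Divide the masses by $W$ and discard the two atoms of mass zero, $A_1^-$ and $A_k^+$. Partition the remaining atoms in two ways.
\begin{itemize}
\item Partition 0 has cells $\{A_l^+,A_l^-,A_l^*\}$. Since $\tau_l-\tau_{l-1}+s_l=0$, their barycenters are $(c_l,0)$.
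\item Partition 1 has cells $\{A_l^+,A_{l+1}^-\}$ for $l<k$, with barycenters $(c_l+\sigma/2,0)$, together with the singletons $\{A_l^*\}$.
\end{itemize}

Any list of $t$ cells defines a population and a design. The population is $P=Q_\vartheta$, where $\vartheta_j$ is the barycenter of the $j$th cell. To sample, draw one atom from each listed cell, independently and in proportion to mass, and call the locations $\tilde\vartheta_j$. Then draw $n$ independent observations from $Q_{\tilde\vartheta}$ and give them unit weights. The law $Q_\vartheta$ is affine in each pair $\vartheta_j$, so $\E Q_{\tilde\vartheta}=P$. Every observation therefore has marginal law $P$.

For $i=0,1$, prior $i$ draws the $t$ cells independently from partition $i$, in proportion to mass. Under either prior, the $\tilde\vartheta_j$ are independent draws from the same distribution on the atoms. The two priors thus give identical distributions of the data.

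\paragraph{Step 3: The designs satisfy the assumptions.}
Fix a list of cells and let $\xi_j=\tilde\vartheta_j-\vartheta_j\in\mathbb R^2$. These vectors are independent and centered, and $\sum_j\|\xi_j\|^2\le t(k\sigma)^2\le16$. In a cell of partition 0, the atom $A_l^*$ has conditional probability at most $1/(K_lW_l)$. In a cell of partition 1, $\|\xi_j\|^2\le5\sigma^2/4$. Hence
\begin{equation}\label{xi}
\E e^{\|\xi_j\|^2/\sigma^2}\le2e\quad\text{in parts (a) and (b)},\qquad \E\|\xi_j\|^2\le2\sigma^2\quad\text{in part (c)}.
\end{equation}
Define
\[
\chi_j=\frac{\zeta_j}{1+\zeta_j(Dh_j+Yb_j)},\qquad \Lambda_j=\prod_{i\le j}\big\{1+\chi_i\,(D,Y)\xi_i\big\},\qquad \Lambda_0=1.
\]
Then $\Lambda_t=dQ_{\tilde\vartheta}/dP$. Under $P$ and given $(D,Y)$, the $\chi_j$ are independent, centered and bounded by $2$. Thus $P\Lambda_j^2\le\exp(8\sum_i\|\xi_i\|^2)\le C$ for every realization of the $\xi_i$. Telescoping gives
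\[
\Phi(f):=Q_{\tilde\vartheta}f-Pf=\sum_{j\le t}\xi_j'\Gamma_j,\qquad \Gamma_j=P\big[f\Lambda_{j-1}\chi_j\,(D,Y)'\big].
\]
The functions $\Lambda_{j-1}\chi_j$ are orthogonal in $L^2(P)$ and have bounded norms. Bessel's inequality, applied to $fD$ and $fY$, gives $\sum_j\|\Gamma_j\|^2\le CPf^2$ for every realization. Also, $\Gamma_j$ depends only on $\xi_1,\dots,\xi_{j-1}$. So $\Phi(f)$ is a sum of martingale differences, and
\begin{equation}\label{phi}
\E\Phi(f)^2\le C\sigma^2Pf^2.
\end{equation}
In parts (a) and (b), \eqref{xi} implies $\E e^{v'\xi_j}\le e^{C\sigma^2\|v\|^2}$ for all $v$. Successive conditioning then shows that $\exp\{s\Phi(f)-Cs^2\sigma^2\sum_j\|\Gamma_j\|^2\}$ has mean at most one. Consequently $\E e^{s\Phi(f)}\le\exp(Cs^2\sigma^2Pf^2)$ for all real $s$.

Now let $Pe^{|f|}\le2$. Then $Q_{\tilde\vartheta}e^{|f|/2}\le(2P\Lambda_t^2)^{1/2}\le C$. Given $\tilde\vartheta$, Lemma \ref{designs}(a) bounds the $L^q$ norm of $\Pn f-Q_{\tilde\vartheta}f$ by $C\sqrt{q/n}$ for $2\le q\le n$. Adding the bounds on $\Phi(f)$ proves Assumption \ref{A1}, with $\bar q=n$ in parts (a) and (b) and $\bar q=2$ in part (c).

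Suppose in addition that $\kappa\to0$. Applying \eqref{phi} to $f-Pf$ gives
\[
n\operatorname{Var}(\Pn f)=\operatorname{Var}_P(f)+(n-1)\E\Phi(f)^2=(1+O(\kappa^2))\operatorname{Var}_P(f).
\]
For unit vectors $v$, \eqref{phi} also gives $\sqrt n\,Q_{\tilde\vartheta}f_v=o_p(1)$ and $Q_{\tilde\vartheta}f_v^2=v'Hv+o_p(1)$. Moreover, $Q_{\tilde\vartheta}f_v^4\le C$. Lyapunov's theorem and Chebyshev's inequality, applied given $\tilde\vartheta$, prove Assumption \ref{A3} with $\Omega=H$ and $\hat\Omega(f,f)=\Pn f^2$.

\paragraph{Step 4: Separation of the priors.}
Under prior 0, $b=0$. Every resulting pair belongs to the relevant class and has $\beta_{0,1}=0$.

Under prior 1, $b_j\ne0$ only for singleton cells. With $\bar K=\max_lK_l$, the products $h_jb_j$ are i.i.d., lie in $[0,k\bar K\sigma^2]$, and have mean
\[
\frac\sigma W\sum_l|c_l|=\frac{\sigma^2k^2}{4W}\ge\frac{\sigma^2}4.
\]
The variance of their sum, divided by its squared mean, is at most $4k\bar K/t$. This is $O(n^{-1/4}\sqrt{\log n})$ in parts (a) and (b), and $O(n/t^2)$ in part (c). Whenever it tends to zero, \eqref{coef} gives $\beta_{0,1}\le-t\sigma^2/4$ wpa1. Next, $\E\|b\|_1=t\sigma k/W\le t^{1+1/\nu}/n\to0$, so $\|b\|_1\le1$ wpa1. Finally, $\|b\|_0$ is binomial with mean
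\begin{equation}\label{count}
\frac tW\sum_l\frac1{K_l}\le
\begin{cases}
Ct/(k\sqrt{\log k})\le Ct^{1+1/\nu}/\sqrt{n\log n}&\text{in parts (a) and (b)},\\[2pt]
Ct(\log k)/k^2\le Ct^2(\log n)/n&\text{in part (c)}.
\end{cases}
\end{equation}
If this mean is at most $m/2$ and $m\to\infty$, then $m_0\le m$ wpa1.

Under these conditions, let $\mathcal M_n'$ consist of the pairs in the support of either prior for which $\|b\|_1\le1$ and $m_0\le m$. For any estimator, the event $\{\check\beta>-t\sigma^2/8\}$ has the same probability under both priors. Therefore
\begin{equation}\label{lb}
\inf_{\check\beta}\ \sup_{\mathcal M_n'}\Pr\Big(|\check\beta-\beta_{0,1}|\ge\frac{\kappa^2t}{8n}\Big)\ge\frac12-o(1).
\end{equation}

It remains to choose $t$ and $\kappa$. Fix $c_0\in(0,1/2]$ so small that the first bound in \eqref{count} is at most $m/2$ whenever $t\le c_0t_*$. Note that $t_*\ge\sqrt n$ forces $m\to\infty$.

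For (a), we argue along subsequences. If $c_0\min\{p,t_*\}\ge2\sqrt n$, take $t=\lfloor c_0\min\{p,t_*\}\rfloor$ and $\kappa=1$. Then \eqref{tcond} holds, and \eqref{lb} is the required bound. Otherwise $R_n=O(n^{-1/2})$. In that case, compare $\theta_0=0$ with $\theta_0=n^{-1/2}e_1$ under independent sampling with uniform sign regressors. The chi-square divergence between the two samples is at most $e^{1/4}-1$. Their total variation distance is thus below $1/3$, and the two-point bound gives the claim.

For (b), the hypothesis is equivalent to $\min\{p,t_*\}/\sqrt n\to\infty$. Take
\[
t=\lfloor\min\{c_0p,\ c_0t_*,\ \sqrt n\log n\}\rfloor.
\]
For (c), let $t/\sqrt n\to\infty$ so slowly that $t\le\min\{p-1,\sqrt n\log n\}$ and $t^2(\log n)/n=o(m)$. In both parts \eqref{tcond} holds. Put $\kappa^2=(t/\sqrt n)^{-1/2}\to0$. Then \eqref{lb} gives the conclusion with $M_n=(t/\sqrt n)^{1/2}/8$, and Steps 1--3 give the stated properties of $\mathcal M_n'$. \qed

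\end{document}
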